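\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Minimax rates and a sharp sign-change threshold for an inverse source
problem in time fractional diffusion with discrete random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the factor $f$ of a source $R(t)f(x)$ in a diffusion equation of time
order $\al\in(0,1)$ on an interval, from $n$ values of the final state with Gaussian
errors of bounded variance. Here $f$ lies in a Sobolev ball of smoothness $\beta$, and
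the known bounded factor $R\ne0$ may vanish and change sign. Fourier modes that leave
no trace in the final state are excluded from $f$. We prove that all factors with at
most $k$ sign changes allow a polynomial rate if and only if $\al<1/(k+1)$ or $1/\al$
is an integer. In that range we find the exact asymptotics of the minimax risk and
attain it adaptively. Outside that range the convergence can be arbitrarily slow,
although $f$ is uniquely determined. For every bounded time profile and almost every
final time, the risk is at most $(\log n)^{-(2-\al)\beta+o(1)}$, and this exponent is
best possible.
\end{abstract}

\section{Introduction}

The subject of this paper is the recovery of $f$ in the problem
\begin{equation}\label{pde}
\begin{cases}
\partial_t^\al u-u_{xx}=R(t)f(x), & (x,t)\in\Omega\times(0,T),\\
u_x(0,t)=u_x(\pi,t)=0, & t\in(0,T),\\
u(x,0)=0, & x\in\Omega,
\end{cases}
\end{equation}
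from the final state $u_T=u(\cdot,T)$. Throughout, $\Omega=(0,\pi)$, $0<\al<1$, and
\[
\partial_t^\al u(t)=\frac1{\Gamma(1-\al)}\int_0^t(t-s)^{-\al}u'(s)\,ds
\]
is the Caputo derivative. The factor $R$ is known. We write $R(t)=\rho(1-t/T)$ and
call $\rho$ the \emph{profile}. A profile is always a real, nonzero element of
$L^\infty(0,1)$.

Let $\phi_0=\pi^{-1/2}$, $\phi_p(x)=\sqrt{2/\pi}\cos px$ for $p\ge1$, and
$f_p=\langle f,\phi_p\rangle$. The solution of \eqref{pde} is understood through its
eigenfunction expansion, as in Sakamoto and Yamamoto \cite{SY}. With
$E_{\al,\al}(z)=\sum_{j\ge0}z^j/\Gamma(\al j+\al)$, this gives
\begin{equation}\label{mult}
u_T=\sum_{p\ge0}b_pf_p\phi_p,\qquad b_p=T^\al b(T^\al p^2),\qquad
b(\la)=\int_0^1s^{\al-1}E_{\al,\al}(-\la s^\al)\rho(s)\,ds .
\end{equation}
Since $b_p\to0$, the inversion is unstable and has to be regularized.

Tuan and Nane \cite{TN} treated \eqref{pde} with discrete random data. For a
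continuous factor $R\ge R_0>0$ and $f$ of smoothness $\beta$, they bounded the mean
squared error of a cosine series truncated at $M$ by a multiple of
$M^5/n+M^{-2\beta}$. This yields the rate $n^{-2\beta/(2\beta+5)}$. Guerngar and Nane
\cite{GN} recently carried the bound over to a fractional Laplacian, again for
$R\ge R_0>0$. Neither theorem includes a lower bound or a data-driven choice of $M$.
Chen, Zhang and Zou \cite{CZZ} proved stochastic error bounds for Tikhonov
regularization of source problems with point data.

The condition $R\ge R_0$ excludes a source that fades out, is switched off before the
measurement, or acts for a while as a sink. Uniqueness, and its failure for factors
that change sign, are discussed in \cite{SSV,AS}. For the heat equation, a waiting
time after the source stops leaves only logarithmic stability; see Li et al.\
\cite{LPYZ}. For fractional equations, Janno and Kian \cite{JK} and Yamamoto \cite{Y}
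used the memory of the equation to prove uniqueness from data collected over a later
time interval, and integrals like \eqref{mom} below appear in \cite{Y}. A bound on the
number of sign changes was used by Liu and Zhang \cite{LZ} in the different problem
where the temporal factor is the unknown. We ask how accurately $f$ can be estimated
from the final state once $R\ge R_0$ is dropped.

The observations are those of \cite{TN}:
\begin{equation}\label{data}
\widetilde u_T(x_l)=u_T(x_l)+\sigma_l\epsilon_l,\qquad
x_l=\pi\frac{2l-1}{2n},\qquad l=1,\dots,n,
\end{equation}
with independent $\epsilon_l\sim N(0,1)$ and unknown $\sigma_l\in[0,V]$. Call the mode
$p$ \emph{visible} if $b_p\neq0$, and let $\Lambda$ be the set of visible modes. The
other coefficients of $f$ do not affect the data. For $\beta,E,V>0$ we therefore put
\[
\mathcal F=\Big\{f\in L^2(\Omega):\ \sum_{p\ge1}p^{2\beta}f_p^2\le E^2,\quad
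f_p=0\text{ for }p\notin\Lambda\Big\},\qquad
\Rn=\inf_{\widehat f}\ \sup_{f,\sigma}\ \Ex\|\widehat f-f\|^2_{L^2(\Omega)} .
\]
The infimum is over all estimators, and the supremum is over $f\in\mathcal F$ and
$\sigma\in[0,V]^n$. The empirical coefficients and the truncated series are
\[
Y_p=\frac\pi n\sum_{l=1}^n\widetilde u_T(x_l)\phi_p(x_l),\qquad
\widetilde f_{n,M}=\sum_{p\in\Lambda,\ p\le M}\frac{Y_p}{b_p}\phi_p .
\]
Up to the normalization of the constant mode, $\widetilde f_{n,M}$ is the estimator
of \cite{TN}.

The \emph{number of sign changes} of $\rho$ (and of $R$) is the least $k$ for which
$(0,1)$ splits into $k+1$ intervals on which $\rho$ is alternately $\ge0$ and $\le0$
almost everywhere. The critical number turns out to be
\[
k_\al=\begin{cases}\lfloor1/\al\rfloor,&1/\al\notin\mathbb N,\\
\infty,&1/\al\in\mathbb N.\end{cases}
\]
Let $1=j_0<j_1<\cdots$ be the positive integers $j$ with $j\al\notin\mathbb Z$, let
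$j_{-1}=-1$, and set
\begin{equation}\label{mom}
\mu_j=\int_0^1\rho(s)s^{-j\al-1}\,ds .
\end{equation}
Let $m\ge0$ be the first index, if there is one, for which $\mu_{j_m}$ is either not
absolutely convergent or different from zero. Define
\begin{equation}\label{Phi}
I=j_{m-1},\quad J=j_m,\quad \kappa(z)=\min(z^{-I},z^{-J}),\quad
\Phi(\la)=\int_0^1\kappa(\la s^\al)|\rho(s)|\frac{ds}s .
\end{equation}
The letters $c,C$ denote positive constants that may depend on
$\al,T,\rho,\beta,E,V$. We write $\asymp$ for two-sided bounds with such constants,
and $\sim$ when the ratio tends to one.

Our first theorem covers the factors below the threshold.

\begin{theorem}\label{T1}
Assume one of the following conditions:
\begin{enumerate}[\rm(a)]
\item $R$ has $k$ sign changes, where $k<k_\al$;
\item $R$ vanishes in a neighbourhood of $T$;
\item $R$ is continuous at $T$ and $R(T)\ne0$.
\end{enumerate}
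Then $J$ exists, and all but finitely many modes are visible (all of them if $R$ does
not change sign). Moreover, the following statements hold.
\begin{enumerate}[\rm(i)]
\item For $1\le M<n$,
\[
\sup_{f,\sigma}\Ex\|\widetilde f_{n,M}-f\|_{L^2(\Omega)}^2
\le \frac{CM^5}{n\,\Phi(M^2)^2}+E^2M^{-2\beta}.
\]
\item Put $s_p^2=\pi V^2/(nb_p^2)$, and define $N=N_n>0$ and $M_n>0$ by
\[
\sum_{p\in\Lambda}s_p^2\,p^\beta(N^\beta-p^\beta)_+=E^2,\qquad
M_n^{2\beta+5}=n\,\Phi(M_n^2)^2 .
\]
Then, as $n\to\infty$,
\[
\Rn\sim P_n:=\sum_{p\in\Lambda}s_p^2\big(1-(p/N)^\beta\big)_+\asymp M_n^{-2\beta}.
\]
The estimator $\widehat f_n$ in \eqref{adapt}, which uses none of $\beta,E,V,\sigma$,
has maximal risk $(1+o(1))\Rn$.
\item For large $n$,
\[
c\,n^{-\frac{2\beta}{2\beta+5}}\le\Rn\le C\,n^{-\frac{2\beta}{2\beta+5+4J}} .
\]
In case {\rm(a)} we have $J\le j_k$. For each $k<k_\al$ there is a smooth profile with
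$k$ sign changes for which $\Rn\asymp n^{-2\beta/(2\beta+5+4j_k)}$.
\end{enumerate}
\end{theorem}

The second theorem puts no condition on the profile.

\begin{theorem}\label{T2}
Fix any profile $\rho$ and let $R(t)=\rho(1-t/T)$. For almost every $T>0$, all modes
$p\ge1$ are visible, and
\begin{align*}
\Rn&\le C\Big(\frac{\log\log n}{\log n}\Big)^{(2-\al)\beta}
&&\text{for all large }n,\\
\Rn&\le C(\log n)^{-(2-\al)\beta}&&\text{for infinitely many }n.
\end{align*}
Both bounds are achieved by $\widetilde f_{n,M}$ with a suitable $M$.
\end{theorem}

The third theorem shows that neither the threshold $k_\al$ nor the exponent
$(2-\al)\beta$ can be improved, and that ``almost every'' cannot be replaced by
``every''.

\begin{theorem}\label{T3}
\begin{enumerate}[\rm(i)]
\item For each $\al\in(0,1)$ there is a continuous profile such that, for every $T>0$,
all modes are visible and
\begin{equation}\label{loglow}
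\Rn\ge c(\log n)^{-(2-\al)\beta}\qquad\text{for all large }n .
\end{equation}
\item If $1/\al\notin\mathbb N$, there is a profile in $C^1[0,1]$ with exactly $k_\al$
sign changes for which the same is true for all $T$ outside a countable set.
\item If $1/\al\notin\mathbb N$, then for any given $T,\beta,E,V>0$ and any positive
sequence $r_n\to0$ there is $R\in C^1[0,T]$ with exactly $k_\al$ sign changes such
that all modes are visible and $\limsup_n\Rn/r_n=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that, in Theorem \ref{T1}, $|b_p|\sim Bp^{-\nu}$, and let $d=2\nu+1$. Riemann
sums in part (ii) give
\[
\Rn\sim\frac1d\big((2\beta+d)E^2\big)^{\frac d{2\beta+d}}
\Big(\frac{\pi\beta V^2}{(\beta+d)B^2\,n}\Big)^{\frac{2\beta}{2\beta+d}} .
\]
Under the hypotheses of \cite{TN} we have $\Phi\asymp1$ on $[1,\infty)$, $\nu=2$ and
$B=R(T)$. Part (i) is then the bound of \cite{TN}, up to constants, and part (ii) adds
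its optimality, the exact constant and adaptation.
\end{remark}

\begin{remark}
Since $k_\al\ge1$, case (a) includes every $R\ge0$, for every $\al$, and the rate is
then never worse than $n^{-2\beta/(2\beta+9)}$. If $R(t)\asymp(T-t)^a$, then $\Rn$ has
the order
\[
n^{-\frac{2\beta}{2\beta+5+4a/\al}}\quad(0\le a<\al),\qquad
(n\log^2n)^{-\frac{2\beta}{2\beta+9}}\quad(a=\al),\qquad
n^{-\frac{2\beta}{2\beta+9}}\quad(a>\al).
\]
With one sign change, the worst order is $n^{-2\beta/(2\beta+13)}$ for $\al<1/2$ and
$n^{-2\beta/(2\beta+17)}$ for $\al=1/2$. For $\al>1/2$ no rate is valid for all such
factors. We do not decide whether the factor $\log\log n$ in the first bound of
Theorem \ref{T2} is needed.
\end{remark}

\begin{remark}
The new part of the argument is the analysis of $b$ in Lemmas \ref{Lmult}--\ref{Lflat}.
Once $b_p$ is under control, we obtain the exact constant by the method of Pinsker
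\cite{Pi}, and adaptation by the blockwise shrinkage of Efromovich and Pinsker
\cite{EP} and Cavalier and Tsybakov \cite{CT}. The condition ``$\al\le1/(k+1)$ or
$1/\al\in\mathbb N$'' also occurs in the work of Simon \cite{Si}, where it
characterizes total positivity of order $k+1$ of the positive $\al$-stable semigroup.
We do not use that result.
\end{remark}

Section 2 contains seven lemmas, followed by the proofs of the three theorems.

\section{Proof of main results}

Put $K(z)=zE_{\al,\al}(-z)$, so that $\la b(\la)=\int_0^1K(\la s^\al)\rho(s)\,ds/s$.
We use the classical formulas (see \cite{GM,Po})
\begin{equation}\label{rep}
K(z)=\frac1\pi\int_0^\infty
\frac{e^{-r}\,zr^\al\sin\pi\al}{r^{2\al}+2zr^\al\cos\pi\al+z^2}\,dr>0\quad(z>0),
\qquad \int_0^\infty K(s^\al)\frac{ds}s=1 .
\end{equation}
They show that
\begin{equation}\label{bup}
|b_p|\le\|R\|_\infty\,p^{-2},\qquad p\ge1,
\end{equation}
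and that $p^2b_p\to R(T)$ if $R$ is continuous at $T$. The function $b$ is entire:
\begin{equation}\label{series}
b(\la)=\sum_{j\ge1}\frac{(-\la)^{j-1}}{\Gamma(\al j)}\int_0^1\rho(s)s^{\al j-1}ds .
\end{equation}
By the Weierstrass approximation theorem in the variable $s^\al$, it is not
identically zero.

\begin{lemma}\label{Lker}
Let $c_j=(-1)^{j-1}\pi^{-1}\Gamma(1+j\al)\sin j\pi\al$. For any $m\ge0$ let
$I,J,\kappa$ be as in \eqref{Phi}, and put $K_J(z)=K(z)-\sum_{1\le j<J}c_jz^{-j}$.
Then
\[
|K_J(z)|+|zK_J'(z)|\le C\kappa(z)\quad(z>0),\qquad
\lim_{z\to\infty}z^JK_J(z)=c_J\ne0 .
\]
If no integer lies strictly between $(J-1)\al$ and $J\al$, then $K_J$ has constant
sign and $|K_J|\asymp\kappa$.
\end{lemma}

\begin{proof}
Let $x=r^\al/z$ and $\zeta=xe^{\mathrm i\pi\al}$. The integrand in the first formula
of \eqref{rep} is $e^{-r}\im\frac{\zeta}{1+\zeta}$. Expanding the geometric series, we
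get
\begin{equation}\label{rem}
K_J(z)=\frac{(-1)^{J-1}}\pi\int_0^\infty e^{-r}H(r^\al/z)\,dr,\qquad
H(x)=\im\frac{\zeta^J}{1+\zeta}
=x^J\,\frac{\sin J\pi\al+x\sin(J-1)\pi\al}{|1+\zeta|^2}.
\end{equation}
Since $|1+\zeta|\ge c(1+x)$, we have $|H(x)|+|xH'(x)|\le Cx^J$. This proves the upper
bound for $z\ge1$ and, by dominated convergence, the limit at infinity.

For $z\le1$ the upper bound follows from the definition of $K_J$, because $K$ is
entire, $K(0)=0$, and $c_j=0$ for positive $j$ with $I<j<J$. Also, as $z\to0$,
$z^IK_J(z)$ tends to $-c_I\ne0$ if $J>1$ and to $1/\Gamma(\al)$ if $J=1$.

Under the last hypothesis the two sines in \eqref{rem} do not have opposite signs, and
the first is nonzero. Thus $K_J/\kappa$ is continuous, has no zero, and has nonzero
limits at $0$ and $\infty$.
\end{proof}

The next lemma is a standard consequence of Descartes' rule.

\begin{lemma}\label{Ldes}
A profile with at most $k$ sign changes cannot have absolutely convergent, vanishing
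integrals against $k+1$ distinct real powers of $s$.
\end{lemma}

\begin{proof}
By discarding powers we may assume that there are exactly $k$ sign changes. Some
nontrivial combination $g$ of the $k+1$ powers vanishes at the $k$ points of change.
By Descartes' rule, $g$ has at most $k$ positive zeros counted with multiplicity, so
these zeros are simple and there are no others. Hence $g\rho$ has constant sign and
$\int_0^1g\rho\ne0$.
\end{proof}

\begin{lemma}\label{Lmult}
Under {\rm(a)}, {\rm(b)} or {\rm(c)} the index $J$ exists, and $J\le j_k$ under
{\rm(a)}. The function $\Phi$ is finite and positive, $\Phi(\la)/\la$ is
nonincreasing, and $\la^J\Phi(\la)$ is nondecreasing. For all large $p$ and $q$,
\begin{equation}\label{two}
|b_p|\asymp p^{-2}\Phi(p^2),\qquad \big|\log|b_p/b_q|\big|\le C|\log(p/q)| .
\end{equation}
\end{lemma}

\begin{proof}
Under (a), Lemma \ref{Ldes} gives $m\le k$. Under (b), $\rho$ is supported in some
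$[\delta,1]$ with $\delta>0$. Since $j_i\le2i+1$, M\"untz's theorem shows that the
powers $(s^{-\al})^{j_i}$ span a dense subspace of $C[\delta,1]$, so some $\mu_{j_i}$
is nonzero. Under (c), $\mu_1$ diverges and $J=1$.

The function $\Phi$ is finite because either $I=-1$ or $\mu_I$ converges absolutely.
The monotonicity statements follow from those of $\kappa(z)/z$ and $z^J\kappa(z)$. For
$1\le j<J$, either $c_j=0$ or $\mu_j$ converges absolutely and is zero. Therefore
\begin{equation}\label{bJ}
\la b(\la)=\int_0^1K_J(\la s^\al)\rho(s)\frac{ds}s .
\end{equation}

We claim that $|\la b(\la)|\asymp\Phi(\la)$ for large $\la$. If $\mu_J$ converges
absolutely, then dominated convergence gives $\la^{J+1}b(\la)\to c_J\mu_J\ne0$, while
$\la^J\Phi(\la)$ has a finite positive limit. This proves the claim in that case.

Otherwise $\la^J\Phi(\la)\to\infty$ by monotone convergence, and we are in case (a) or
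(c). In both cases $\rho$ has constant sign on some interval $(0,\delta)$. Moreover
either $1/\al\in\mathbb N$ or $J\al<1$: in case (a) with $1/\al\notin\mathbb N$ we
have $(k+1)\al<1$, and so $J\le j_k=k+1$. Hence the last part of Lemma \ref{Lker}
applies. The contributions of $(0,\delta)$ to \eqref{bJ} and to $\Phi(\la)$ are
therefore comparable in absolute value. Those of $(\delta,1)$ are
$O(\la^{-J})=o(\Phi(\la))$, and the claim follows.

Differentiating \eqref{bJ} gives $|\la(\la b(\la))'|\le C\Phi(\la)$, so
$|\la b'(\la)/b(\la)|\le C$ for large $\la$. Finally
$\Phi(T^\al p^2)\asymp\Phi(p^2)$ by the monotonicity statements. This proves
\eqref{two}.
\end{proof}

For a general profile we use the size of $b$ in a large sector.

\begin{lemma}\label{Lae}
Let $\rho$ be any profile and $\omega=2/(2-\al)$. For almost every $T$ we have
$b_p\ne0$ for all $p\ge1$, and
\[
\max_{1\le p\le M}\log\frac1{|b_p|}\le
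\begin{cases}CM^\omega\log M&\text{for all }M\ge2,\\
CM^\omega&\text{for infinitely many integers }M.\end{cases}
\]
\end{lemma}

\begin{proof}
By \cite[Theorems 1.5 and 1.6]{Po}, $|E_{\al,\al}(z)|\le C(1+|z|)^{1/\al}$ when
$\pi\al/2\le|\arg z|\le\pi$. Hence, for small $c$, the function
\[
F(w)=c(1+w)^{-2/\al}\,b(w^{2-\al})
\]
is holomorphic in $\re w>0$, satisfies $|F|\le1$ there, and is not identically zero.
By the Blaschke factorization \cite[Chapter II]{Ga}, its zeros $a$, repeated according
to multiplicity, satisfy $\sum_a\re a/(1+|a|^2)<\infty$, and for $x>0$
\begin{equation}\label{bl}
\log\frac1{|F(x)|}=h(x)+\frac12\sum_a\log\Big(1+\frac{4x\re a}{|x-a|^2}\Big),
\end{equation}
where $h\ge0$ is harmonic in the half-plane.

Let $x\ge1$. Harnack's inequality gives $h(x)\le h(1)x$. If $|x-a|\ge x/2$, then
$1+|a|^2\le13|x-a|^2$, so these zeros contribute at most $Cx$ to \eqref{bl}. The
remaining zeros satisfy $|a|\le2x$ and belong to the family $Z$ of zeros with
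$|a|\ge1/2$ and $\re a\ge|a|/3$. Let $\mathcal N(x)$ count the $a\in Z$ with
$|a|\le2x$. Since $\sum_{a\in Z}1/|a|<\infty$, we have
$\int_1^\infty\mathcal N(x)x^{-2}dx<\infty$. Consequently
\begin{equation}\label{count}
\mathcal N(x)\le Cx,\qquad \liminf_{x\to\infty}\frac{\mathcal N(x)\log x}{x}=0 .
\end{equation}

Put $\tau=T^{\al/(2-\al)}$, so that $(\tau p^\omega)^{2-\al}=T^\al p^2$. Fix
$\tau_0\ge1$. The set of $\tau\in(0,\tau_0)$ for which $\tau p^\omega$ is within
$p^{-2}$ of some $a\in Z$ has measure at most
$2p^{-2-\omega}\mathcal N(\tau_0p^\omega)\le C\tau_0p^{-2}$. By the Borel--Cantelli
lemma, for almost every $T$ this happens for only finitely many $p$. For the other
large $p$, each remaining zero contributes at most $C\log p$ to \eqref{bl} at
$x=\tau p^\omega$. Thus
\[
\log\frac1{|b_p|}\le Cp^\omega+C\mathcal N(\tau p^\omega)\log p
\qquad\text{for large }p .
\]
We also discard the countably many $T$ for which some $b_p$ with $p\ge1$ vanishes.
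Both assertions now follow from \eqref{count} and the monotonicity of $\mathcal N$.
\end{proof}

To show that the exponent $\omega$ occurs, we construct profiles through their Mellin
transforms. Let $\gamma=1-\al$, $A=\al^\al\gamma^\gamma$, and, for a parameter $a>0$,
\[
X(\nu)=\int_0^\infty z^{\nu-1}e^{-z-1/z}\,dz,\qquad
Q(w)=A^w\,\frac{\Gamma(-\al w)}{\Gamma(-w)}\,X(a-\gamma w).
\]
The function $X$ is entire.

\begin{lemma}\label{LQ}
If $a$ is large enough, then in the half-plane $\re w\le2/\al$ the function $Q$ has
the same zeros and poles as $\Gamma(-\al w)/\Gamma(-w)$, and
$|Q(w)|\asymp|w|^{a-1/2}$ for large $|w|$.
\end{lemma}

\begin{proof}
Let $\nu=x+\mathrm iy$ with $x\ge2$, and let $\varphi=\arg\nu$. In
\[
X(\nu)-\Gamma(\nu)=\int_0^\infty z^{\nu-1}e^{-z}(e^{-1/z}-1)\,dz
\]
we rotate the path to the ray $\arg z=\varphi$. Since $|e^{-1/z}-1|\le1/|z|$ for
$\re z>0$, and $\cos\varphi=x/|\nu|$, we obtain
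\[
|X(\nu)-\Gamma(\nu)|\le e^{-\varphi y}\,\Gamma(x-1)\,(|\nu|/x)^{x-1}
\le Cx^{-1/2}|\nu|^{x-1}e^{-\varphi y-x}.
\]
Stirling's formula gives $|\Gamma(\nu)|\asymp|\nu|^{x-1/2}e^{-\varphi y-x}$. Hence
$|X(\nu)/\Gamma(\nu)-1|\le C/x$ with an absolute constant $C$. For large $a$ this is
at most $1/2$ at all points $\nu=a-\gamma w$ with $\re w\le2/\al$. It remains to
observe that, again by Stirling's formula,
\[
A^w\,\frac{\Gamma(-\al w)\Gamma(a-\gamma w)}{\Gamma(-w)}\sim c(-w)^{a-1/2}
\]
as $|w|\to\infty$, uniformly in that half-plane.
\end{proof}

We fix such an $a$ in the definition of $Q$.

\begin{lemma}\label{Lflat}
For every $\al$ there is a continuous profile with $b>0$ on $[0,\infty)$ and
\begin{equation}\label{flat}
|b(\la)|\le C\exp\big(-c\la^{1/(2-\al)}\big),\qquad\la\ge0 .
\end{equation}
If $1/\al\notin\mathbb N$ and $k=k_\al$, then \eqref{flat} also holds for a profile
$\rho\in C^1[0,1]$ that has exactly $k$ sign changes and satisfies
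$\mu_1=\dots=\mu_k=0$ and $s/2\le\rho(s)\le2s$ on some interval $[0,\delta]$.
\end{lemma}

\begin{proof}
We use the Mellin pair
\[
\mathcal Mg(w)=\int_0^\infty g(s)s^{-\al w}\frac{ds}s,\qquad
g(s)=\frac\al{2\pi\mathrm i}\int_{\re w=\mathrm{const}}\mathcal Mg(w)s^{\al w}dw .
\]
For $\theta>0$, let $\mathcal S_\theta$ be the set of $g\in C^\infty(0,\infty)$ that
vanish on $[1,\infty)$ and satisfy $|(s\partial_s)^ig(s)|\le C_is^{\al\theta}$ for all
$i\ge0$. Call a function \emph{rapidly decreasing} in a half-plane if it is
$O(|w|^{-i})$ at infinity there, for every $i$. We need two standard facts.

First, if $g\in\mathcal S_\theta$ and $\theta'<\theta$, integration by parts shows
that $\mathcal Mg$ is holomorphic and rapidly decreasing in $\re w\le\theta'$, with
bounds that depend on $g$ only through the $C_i$. Second, a function that is
holomorphic and rapidly decreasing in $\re w\le\theta$ equals $\mathcal Mg$ in
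$\re w<\theta$ for some $g\in\mathcal S_\theta$. To see this, apply the inversion
formula on $\re w=\theta$, and move the line to $-\infty$ when $s>1$. All transforms
below are real on the real axis, so the resulting functions are real.

\emph{Step 1: a sufficient condition for \eqref{flat}.} Suppose that a profile
satisfies $\mathcal M\rho=Q\,\mathcal M\psi$ in $\re w<0$, where $\psi$ is bounded and
supported in $[s_0,1]$ with $s_0>0$. By \eqref{series},
\begin{align}
b(\la)&=\sum_{j\ge1}\frac{(-\la)^{j-1}}{(j-1)!}A^{-j}X(a+\gamma j)\,
\mathcal M\psi(-j)\nonumber\\
&=\frac1A\int_{s_0}^1\int_0^\infty z^{a+\gamma-1}s^{\al-1}
\exp\Big(-\frac{\la z^\gamma s^\al}A-z-\frac1z\Big)\psi(s)\,dz\,ds .\label{pos}
\end{align}
Summation under the integral sign is allowed because $\gamma<1$. Considering
separately $z\le\la^{-1/(1+\gamma)}$ and $z\ge\la^{-1/(1+\gamma)}$, we see that
$\la z^\gamma s_0^\al/A+1/z\ge c\la^{1/(1+\gamma)}$. Since $1+\gamma=2-\al$, this
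proves \eqref{flat}.

Now take any nonzero $\psi\in C_c^\infty(1/2,1)$ with $\psi\ge0$. By Lemma \ref{LQ},
$Q\mathcal M\psi$ is holomorphic and rapidly decreasing in $\re w\le1/2$. It is
therefore the transform of some nonzero $\rho\in\mathcal S_{1/2}$. By \eqref{pos},
$b>0$, and the first assertion is proved.

\emph{Step 2: a profile with the required signs.} Let $1/\al\notin\mathbb N$ and
$k=k_\al$, and fix $1/\al<\theta'<\theta<k+1$. Note that $k+1<2/\al$. In
$\re w\le\theta$, the function $Q$ has simple zeros at $1,\dots,k$, a simple pole at
$1/\al$, and no other zeros or poles.

Choose smooth nonzero functions $\chi_0,\dots,\chi_k\ge0$ supported in disjoint
subintervals of $[0,1)$, ordered from left to right, with $\chi_0(s)=s$ near $0$. Their
moments $\mu_1,\dots,\mu_k$ converge because $k\al<1$. Some nontrivial combination
$\rho_0=\sum_i d_i\chi_i$ has all these moments equal to zero. By Lemma \ref{Ldes} it
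has exactly $k$ sign changes. Thus no $d_i$ vanishes, and we may take $d_0=1$.

The function $(s\partial_s-1)\rho_0$ belongs to $C_c^\infty(0,1)$, and its transform
is $(\al w-1)\mathcal M\rho_0(w)$. So $\mathcal M\rho_0$ is meromorphic, has at most a
simple pole at $1/\al$ and no other pole, and is rapidly decreasing in
$\re w\le\theta$. It vanishes at $1,\dots,k$. By Lemma \ref{LQ}, the quotient
$\mathcal M\rho_0/Q$ is holomorphic and rapidly decreasing in $\re w\le\theta$. Hence
\[
\mathcal M\rho_0=Q\,\mathcal M\psi_0\qquad\text{for some }\psi_0\in\mathcal S_\theta .
\]

\emph{Step 3: removing the part of $\psi_0$ near zero.} Let $\chi$ be smooth, equal to
$1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $0<\delta<1$, the functions
\[
g_\delta(s)=\delta^{-\al\theta}\chi(s)\psi_0(\delta s)
\]
lie in $\mathcal S_\theta$, with constants independent of $\delta$. Define
$e_\delta\in\mathcal S_{1/2}$ by $\mathcal Me_\delta=Q\,\mathcal Mg_\delta$. In the
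inversion formula we move the line to $\re w=\theta'$, crossing only the pole at
$1/\al$. This gives
\[
e_\delta(s)=d_\delta s+r_\delta(s),\qquad |d_\delta|\le C,\qquad
|r_\delta(s)|+|sr_\delta'(s)|\le Cs^{\al\theta'},
\]
with $C$ independent of $\delta$. Since $\al\theta'>1$, we have
$e_\delta\in C^1[0,\infty)$ and $|e_\delta(s)|\le Cs$. Put
\[
\rho(s)=\rho_0(s)-\delta^{\al\theta}e_\delta(s/\delta).
\]
The correction vanishes for $s\ge\delta$ and is bounded by $C\delta^{\al\theta-1}s$.
For small $\delta$ we therefore have $\rho_0(s)=s$ and $s/2\le\rho(s)\le2s$ on
$[0,\delta]$, so $\rho$ has exactly $k$ sign changes. By scaling,
\[
\mathcal M\rho=Q\,\mathcal M\psi,\qquad
\psi(s)=\big(1-\chi(s/\delta)\big)\psi_0(s).
\]
This holds in $\re w<0$, and in $\re w<1/\al$ by analytic continuation. In particular
$\mu_j=\mathcal M\rho(j)=0$ for $1\le j\le k$. As $\psi$ is supported in
$[\delta/2,1]$, Step 1 gives \eqref{flat}.
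\end{proof}

The last lemma connects the numbers $b_p$ with the data \eqref{data}.

\begin{lemma}\label{Ldata}
For any profile, $f\in\mathcal F$ and $\sigma\in[0,V]^n$,
\begin{equation}\label{seq}
Y_p=b_pf_p+G_p+\xi_p\quad(0\le p<n),\qquad \sum_{p<n}G_p^2\le Cn^{-3}.
\end{equation}
Here $G$ is deterministic, and $\xi$ is a centred Gaussian vector whose covariance
matrix has norm at most $\pi V^2/n$. Moreover,
\begin{align}
\Ex\|\widetilde f_{n,M}-f\|^2_{L^2(\Omega)}
&\le\frac Cn\sum_{p\in\Lambda,\ p\le M}b_p^{-2}+E^2M^{-2\beta},&&1\le M<n,\label{up}\\
\Rn&\ge c\min\Big(E^2p^{-2\beta},\frac{V^2}{nb_p^2}\Big),&&p\in\Lambda,\ p\ge1.
\label{low}
\end{align}
\end{lemma}

\begin{proof}
The $n\times n$ matrix with entries $\sqrt{\pi/n}\,\phi_p(x_l)$ is orthogonal
\cite{Eu}. This gives the statement about $\xi$. It also gives \eqref{seq}, where the
$G_p$ are the empirical coefficients of $\sum_{q\ge n}b_qf_q\phi_q$. Indeed, by
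\eqref{bup} and the Cauchy--Schwarz inequality this function is bounded by
$Cn^{-3/2}$. Inequality \eqref{up} follows from \eqref{seq} and Parseval's identity.

For \eqref{low}, let $t^2$ be the minimum on its right side, and take $\sigma_l=V$ and
$f=\pm t\phi_p$. The two mean vectors of the data are at Euclidean distance at most
$2V$. Any test between them has average error probability at least
$\mathbb P(\epsilon_1>1)$. So every estimator has risk at least
$t^2\,\mathbb P(\epsilon_1>1)$ at one of the two sources.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The statements on $J$ and on visible modes follow from Lemma \ref{Lmult} and from the
positivity of $E_{\al,\al}$ on $(-\infty,0]$. Part (i) follows from \eqref{up},
\eqref{two} and the monotonicity of $\la/\Phi(\la)$. That monotonicity also shows that
$M^{2\beta+5}/\Phi(M^2)^2$ increases from $0$ to $\infty$, so $M_n$ is well defined.

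\emph{Step 1: the order of $P_n$.} Clearly $N\to\infty$. Put
$h_p=(1-(p/N)^\beta)_+$ and $\bar s^2=N^4/(n\Phi(N^2)^2)$. By Lemma \ref{Lmult},
$s_p^2\le C\bar s^2$ for visible $p\le2N$, and $s_p^2\ge c\bar s^2$ for
$N/4\le p\le N/2$. The equation defining $N$ now gives $N^{2\beta+1}\bar s^2\asymp1$.
Hence $N\asymp M_n$ and
\begin{equation}\label{order}
P_n\asymp\sum_{p\in\Lambda,\ p\le2N}s_p^2\asymp N\bar s^2\asymp N^{-2\beta}.
\end{equation}
By Lemma \ref{Lmult} and \eqref{bup}, $c\la^{-J}\le\Phi(\la)\le C$ for $\la\ge1$.
Therefore
\begin{equation}\label{range}
c\,n^{1/(2\beta+5+4J)}\le N\le C\,n^{1/(2\beta+5)} .
\end{equation}
The equation for $N$ can also be written as $E^2N^{-2\beta}=\sum s_p^2h_p(1-h_p)$, so
that
\begin{equation}\label{pins}
P_n=E^2N^{-2\beta}+\sum_{p\in\Lambda}s_p^2h_p^2 .
\end{equation}

\emph{Step 2: the lower bound.} Fix $0<\varepsilon<1$, take $\sigma_l=V$, and consider
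sources spanned by the $\phi_p$ with $\varepsilon N\le p<N$. For large $n$ these modes
are visible and $N<n$. The corresponding $Y_p/b_p$ are sufficient, independent, and
have the laws $N(f_p,s_p^2)$.

Let $t_p=s_p^2((N/p)^\beta-1)\le C_\varepsilon\bar s^2$, and take the prior
$f_p=\sqrt{t_p}\,\zeta_p$. The $\zeta_p$ are independent, with a common smooth,
compactly supported density whose second moment is less than $1$ and whose Fisher
information is at most $1+\varepsilon$. A smoothly truncated normal density has these
properties. The van Trees inequality \cite{GL} bounds the Bayes risk of each coordinate
from below by the reciprocal of the sum of the Fisher informations of the data and of
the prior. The total Bayes risk is thus at least
\[
\sum_{\varepsilon N\le p<N}\Big(\frac1{s_p^2}+\frac{1+\varepsilon}{t_p}\Big)^{-1}
\ge\frac1{1+\varepsilon}\sum_{\varepsilon N\le p<N}s_p^2h_p\ge(1-C\varepsilon)P_n .
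\]

The variable $\sum p^{2\beta}f_p^2$ has mean at most $E^2\Ex\zeta_p^2<E^2$, and
variance at most $C_\varepsilon N^{4\beta+1}\bar s^4=O(1/N)$. So the prior probability
that $f\notin\mathcal F$ tends to zero. The prior is carried by a ball of $L^2(\Omega)$
of squared radius $C_\varepsilon P_n$. Projecting an estimator onto this ball does not
increase its loss, and afterwards the event $f\notin\mathcal F$ contributes $o(P_n)$ to
its Bayes risk. Letting $\varepsilon\to0$, we get $\liminf\Rn/P_n\ge1$.

\emph{Step 3: the adaptive estimator.} Let $n$ be large and $L=\log n$. Put
$p_1=\lceil L^7\rceil$ and $p_{i+1}=p_i+\lceil p_i/L\rceil$. We use the blocks of
integers $B_i=[p_i,p_{i+1})$ with $p_i\le n^{1/4}$, and the further block
$B_*=[n/4,n/2)$. Each has at least $L^6$ elements. Define
\begin{equation}\label{adapt}
S_B=\frac n{|B|}\sum_{p\in B}Y_p^2,\qquad
\widehat h_i=\Big(1-\frac{S_{B_*}+1/L}{S_{B_i}}\Big)_+,\qquad
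\widehat f_n=\widetilde f_{n,p_1-1}
+\sum_i\widehat h_i\sum_{p\in B_i}\frac{Y_p}{b_p}\phi_p ,
\end{equation}
with $\widehat h_i=0$ if $S_{B_i}=0$. All estimates below are uniform in $f$, $\sigma$
and the block.

The modes $p<p_1$ contribute at most $CL^C/n$ to the risk, and the modes beyond the
last block $B_i$ contribute at most $E^2n^{-\beta/2}$. Both amounts are $o(P_n)$ by
\eqref{order} and \eqref{range}.

For a block $B$, introduce the vectors
\[
\vartheta=\sqrt{n/|B|}\,(b_pf_p)_{p\in B},\qquad
\eta=\sqrt{n/|B|}\,(G_p+\xi_p)_{p\in B},\qquad y=\vartheta+\eta,
\]
and put $t=|\vartheta|^2$. Then $S_B=|y|^2$. Let
$v=\frac\pi n\sum_l\sigma_l^2$ and $v_*=\pi V^2\ge v$. For $1\le p<n/2$,
\[
n\,\Ex\xi_p^2=v+\frac\pi n\sum_l\sigma_l^2\cos2px_l .
\]
By discrete orthogonality, the squares of the last terms have a bounded sum over $p$.
Hence $\Ex|\eta|^2=v+O(|B|^{-1/2})$. The vector $\eta$ has mean of length $O(1/n)$ and
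covariance of norm at most $v_*L^{-6}$. We apply Gaussian concentration to the
Lipschitz functions $|\eta|$ and $\langle\vartheta,\eta\rangle$. Outside an event of
probability at most $Cne^{-cL^2}$, every block satisfies
\begin{equation}\label{good}
|\eta|^2=v+O(L^{-2}),\qquad \langle\vartheta,\eta\rangle=O(L^{-2}\sqrt t\,).
\end{equation}
The total loss on the blocks $B_i$ is at most $2E^2+2\sum b_p^{-2}(G_p+\xi_p)^2$,
which has second moment at most $n^C$. The exceptional event therefore contributes
$o(P_n)$, and we assume \eqref{good} from now on.

On $B_*$ we have $t=O(n^{-4})$, so $S_{B_*}=v+O(L^{-2})$. Consider $B=B_i$, and write
$S=S_B$ and $D=S-S_{B_*}-1/L$. Then $\widehat h_i=D_+/S$, and by \eqref{good}
\begin{equation}\label{D}
D-\langle y,\vartheta\rangle=-1/L+O\big(L^{-2}(1+\sqrt t\,)\big).
\end{equation}
If $D\le0$, then $|\widehat h_iy-\vartheta|^2=t$. If $D>0$, then
\begin{equation}\label{loss}
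|\widehat h_iy-\vartheta|^2=t+\frac DS\big(D-2\langle y,\vartheta\rangle\big)
=\frac{t|\eta|^2-\langle\vartheta,\eta\rangle^2+(D-\langle y,\vartheta\rangle)^2}{S}.
\end{equation}
When $t\le L^{-1/2}$, formula \eqref{D} gives $D<\langle y,\vartheta\rangle$, so the
loss is at most $t$ whatever the sign of $D$. When $t>L^{-1/2}$, we have $D>0$ and
$S=(1+o(1))(t+v)$. Then \eqref{good}--\eqref{loss} bound the loss by
$(1+o(1))tv/(t+v)+O(L^{-3/2})$. In both cases
\[
|\widehat h_iy-\vartheta|^2\le(1+o(1))\frac{tv_*}{t+v_*}
\le(1+o(1))\big((1-h_{p_i})^2t+h_{p_i}^2v_*\big),
\]
because $tv_*/(t+v_*)$ is the minimum of $(1-h)^2t+h^2v_*$ over $h$.

By \eqref{two}, $b_p^2/b_{p_i}^2=1+o(1)$ on $B_i$. So the loss of $\widehat f_n$ on
$B_i$ is at most
\[
(1+o(1))\sum_{p\in B_i}\big((1-h_{p_i})^2f_p^2+h_{p_i}^2s_p^2\big).
\]
For $p\in B_i$ we have $1-h_{p_i}\le(p/N)^\beta$ and
$h_{p_i}^2\le h_p^2+CL^{-1}\mathbf 1_{\{p\le2N\}}$. We sum over $i$ and use
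\eqref{order} and \eqref{pins}. The maximal risk of $\widehat f_n$ is at most
$(1+o(1))P_n$. Together with Steps 1 and 2, this proves (ii).

\emph{Step 4: the range of rates.} The two bounds in (iii) follow from (ii),
\eqref{order} and \eqref{range}. Given $k<k_\al$, take $k+1$ nonnegative smooth bumps
supported in disjoint compact subintervals of $(0,1)$. Some nontrivial combination
$\rho$ of them has $\mu_{j_0}=\dots=\mu_{j_{k-1}}=0$. By Lemma \ref{Ldes}, it has
exactly $k$ sign changes and $\mu_{j_k}\ne0$. Thus $J=j_k$ and
$\Phi(\la)\asymp\la^{-j_k}$ for $\la\ge1$, and (ii) gives the stated order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $T$ be as in Lemma \ref{Lae}, and note that $2\beta/\omega=(2-\al)\beta$. Take
$M=\lfloor(c\log n/\log\log n)^{1/\omega}\rfloor$ with $c$ small. Then
$b_p^{-2}\le\sqrt n$ for $1\le p\le M$ and large $n$. The right side of \eqref{up} is
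at most $CMn^{-1/2}+E^2M^{-2\beta}$, which proves the first bound.

For the second bound, let $M$ run through the infinite set of integers given by Lemma
\ref{Lae}, and put $n=\lceil\exp(C'M^\omega)\rceil$. For large $C'$ we again have
$b_p^{-2}\le\sqrt n$ for $1\le p\le M$, and \eqref{up} applies in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For (i) and (ii) we take the two profiles of Lemma \ref{Lflat}. For the first, all
modes are visible because $b>0$. For the second, the modes $p\ge1$ are visible for all
but countably many $T$, since $b$ is entire and not identically zero. The mode $p=0$ is
visible by Lemma \ref{Ldes}: the profile has $k_\al$ sign changes and $k_\al$ vanishing
moments, so $\int_0^1\rho(s)s^{\al-1}ds\ne0$. Now let
$p=\lceil(C'\log n)^{(2-\al)/2}\rceil$. If $C'$ is large, \eqref{flat} gives
$nb_p^2\le1$ for large $n$, and \eqref{low} yields \eqref{loglow}.

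We prove (iii) by a category argument. Let $k=k_\al$, and let $\rho$ and $\delta$ be
as in the second part of Lemma \ref{Lflat}. Write $b[g]$ and $b_p[g]$ for the
quantities \eqref{mult} formed with $g$ in place of $\rho$. Let $\mathcal X_0$ be the
space of $g\in C_c^\infty(0,\delta)$ whose moments $\mu_1,\dots,\mu_k$ vanish, and let
$\mathcal X$ be its completion in the norm $\|g'\|_\infty$. If $g\in\mathcal X$ and
$\|g'\|_\infty<1/2$, then $\rho+g$ belongs to $C^1[0,1]$, has exactly $k$ sign changes,
and has the same $k$ vanishing moments. As above, $b_0[\rho+g]\ne0$.

Fix a nonzero $g_1\in\mathcal X_0$. For $0<h\le1$, the function $g_h(s)=hg_1(s/h)$
lies in $\mathcal X_0$, has the same norm as $g_1$, and satisfies
\[
b[g_h](\la)=h^{1+\al}\,b[g_1](\la h^\al).
\]
The zeros of $b[g_1]$ are isolated, so each $b_p$ with $p\ge1$ is a nonzero continuous
functional on $\mathcal X$. Hence the sets $\{g:b_p[\rho+g]\ne0\}$ are open and dense.
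Choosing $h$ so that $T^\al p^2h^\al$ is a fixed point at which $b[g_1]\neq0$, we also
see that
\[
\|b_p\|_{\mathcal X^*}\ge c\,p^{-2-2/\al}\qquad\text{for large }p .
\]
On the other hand, for fixed $g\in\mathcal X_0$, formula \eqref{bJ} holds for $g$ with
$J=j_k=k+1$. Together with Lemma \ref{Lker} and \eqref{flat}, it gives
$b_p[\rho+g]=O(p^{-2-2(k+1)})$. Since $k+1>1/\al$, the distance from $g$ to the
hyperplane $\{\widetilde g:b_p[\rho+\widetilde g]=0\}$ tends to zero as $p\to\infty$.

Choose increasing integers $n_p$ with $r_{n_p}\le p^{-2\beta-1}$. By the preceding
paragraph, the open sets
\[
U_q=\big\{g\in\mathcal X:\ n_p\,b_p[\rho+g]^2<1\text{ for some }p\ge q\big\},
\qquad q\ge1,
\]
are dense. Baire's theorem provides $g$ with $\|g'\|_\infty<1/2$ that lies in every
$U_q$ and has $b_p[\rho+g]\ne0$ for all $p$. For the profile $\rho+g$, inequality
\eqref{low} gives
\[
\mathcal R_{n_p}\ge c\,p^{-2\beta}\ge c\,p\,r_{n_p}
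\]
for infinitely many $p$. This proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} R. Ashurov, M. Shakarova, Inverse problem for the subdiffusion equation
with fractional Caputo derivative, Ufa Math. J. 16 (2024).

\bibitem{CT} L. Cavalier, A. Tsybakov, Sharp adaptation for inverse problems with
random noise, Probab. Theory Related Fields 123 (2002), 323--354.

\bibitem{CZZ} Z. Chen, W. Zhang, J. Zou, Stochastic convergence of regularized
solutions and their finite element approximations to inverse source problems,
arXiv:2104.02352.

\bibitem{EP} S. Efromovich, M. S. Pinsker, A learning algorithm for nonparametric
filtering, Autom. Remote Control 45 (1984), 1434--1440.

\bibitem{Eu} R. L. Eubank, Nonparametric Regression and Spline Smoothing, 2nd ed.,
Marcel Dekker, 1999.

\bibitem{Ga} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

\bibitem{GL} R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a
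Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995), 59--79.

\bibitem{GM} R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, Mittag-Leffler
Functions, Related Topics and Applications, Springer, 2014.

\bibitem{GN} N. Guerngar, E. Nane, Inverse source problem for the space-time
fractional diffusion with discrete random noise, arXiv:2612.32762.

\bibitem{JK} J. Janno, Y. Kian, Inverse source problem with a posteriori boundary
measurement for fractional diffusion equations, arXiv:2207.06468.

\bibitem{LPYZ} Z. Li, Y. Peng, K. Yu, Z. Zhang, Inverse heat source problem from
terminal data on a set of low Hausdorff dimension, arXiv:2610.35014.

\bibitem{LZ} Y. Liu, Z. Zhang, Reconstruction of the temporal component in the source
term of a (time-fractional) diffusion equation, arXiv:1704.04987.

\bibitem{Pi} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian
noise, Probl. Inf. Transm. 16 (1980), 120--133.

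\bibitem{Po} I. Podlubny, Fractional Differential Equations, Academic Press, 1999.

\bibitem{SY} K. Sakamoto, M. Yamamoto, Initial value/boundary value problems for
fractional diffusion-wave equations and applications to some inverse problems,
J. Math. Anal. Appl. 382 (2011), 426--447.

\bibitem{Si} T. Simon, Total positivity in stable semigroups, Constr. Approx. 44
(2016).

\bibitem{SSV} M. Slodi\v cka, K. \v Si\v skov\'a, K. Van Bockstal, Uniqueness for an
inverse source problem of determining a space dependent source in a time-fractional
diffusion equation, Appl. Math. Lett. 91 (2019), 15--21.

\bibitem{TN} N. H. Tuan, E. Nane, Inverse source problem for time-fractional diffusion
with discrete random noise, Statist. Probab. Lett. 120 (2017), 126--134;
arXiv:1606.06371.

\bibitem{Y} M. Yamamoto, Uniqueness for inverse source problems for fractional
diffusion-wave equations by data during not acting time, arXiv:2207.04999.

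\end{thebibliography}
\end{document}
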